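# Census Tables and the Sparsity Barrier for Marginal Effects in Survey Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far census cross-tabulations relax the sparsity needed for root-$n$ inference on an average marginal effect (AME). The model is a logit with $p=n^b$ binary regressors and $s=n^a$ nonzero coefficients, where $1/2<a<1$ and $b>2a$. The index is bounded by $B$, the regressors are sub-Gaussian and well conditioned, and overlap holds. All population tables crossing the regressor of interest with $k$ others are known exactly. In a linear model, $k=2$ gives the root-$n$ rate. In the logit model, the minimax error is of order $s\log p/n$ for every fixed $k$. For $k\sim\kappa\log n$ with $\kappa>0$, it is
$$n^{-\min\{1/2,\;3(1-a)/2+\kappa\operatorname{arsinh}(\pi/B)\}+o(1)}.$$
A zero AME can be tested at the root-$n$ rate once $k\ge\log n/\log\log n$, whereas no logarithmic order brings the error for the logit coefficient below order $s\log p/n$. The lower bounds are for simple random sampling. The table-based procedures also allow stratified sampling with bounded weights. They are not claimed to be computationally efficient.

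Keywords: Survey data, Calibration, Lasso, Logit, Average marginal effect, Minimax rate

## 1 Introduction

A common use of a household survey is to fit a logit model with many dummy variables and report AMEs. Jasiak and Tuvaandorj (2023) justify survey-weighted debiased Lasso and $C(\alpha)$ inference for this purpose when $p^2/n\to0$ and $s\log p\sqrt{p/n}\to0$. For unweighted data, Hirshberg and Wager (2020) treat average partial effects with $p\gg n$ and $s\log p=o(\sqrt n)$. The last condition recurs throughout the literature (Zhang and Zhang, 2014; van de Geer et al., 2014). For a coefficient it cannot in general be relaxed when the distribution of the regressors is unknown (Cai and Guo, 2017; Cai et al., 2023).

Survey analysts know part of that distribution. Censuses publish cross-tabulations, which are used to calibrate weights (Deville and Särndal, 1992) or as extra moments (Imbens and Lancaster, 1994). In a linear model, two-way tables give the second-moment matrix of the regressors, and this removes the $\sqrt n$ barrier (Javanmard and Montanari, 2018). In a logit model, the complete table gives the propensity score, so inverse probability weighting estimates the AME at the root-$n$ rate. The complete table, however, has $2^{p+1}$ cells. We ask how detailed the tables must be.

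Say that the tables have order $k$ if they cross the regressor of interest with every set of $k$ others. We take $s=n^a$ with $1/2<a<1$ and $p=n^b$ with $b>2a$. We assume an index bounded by $B$, well-conditioned sub-Gaussian regressors and overlap. There are three results.

1. Tables of any fixed order leave the minimax error of the AME at order $s\log p/n$. No method of calibrating to such tables changes this rate.
2. Tables of order $\log n/\log\log n$ move the sparsity barrier from $n^{1/2}$ to $n^{2/3}$. For $a>2/3$, root-$n$ estimation has a sharp threshold at
$$k\sim\frac{\log(s^{3/2}/n)}{\operatorname{arsinh}(\pi/B)}.\tag{1.1}$$
The constant comes from the poles of the logistic function at $\pm i\pi$.
3. Order $\log n/\log\log n$ suffices to test a zero AME at the root-$n$ rate for every $a<1$. In contrast, the error for the coefficient remains at least of order $s\log p/n$ even when $k=\log^2n$. Jasiak and Tuvaandorj (2023, Lemma 4.1) observe that the $C(\alpha)$ tests of a zero coefficient and a zero AME coincide. With tables, the two estimation problems have different rates.

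The closest work on auxiliary information concerns linear regression with unlabeled records (Chen and Zhang, 2023), inference using unlabeled summary statistics (Yu et al., 2024), and calibration on higher-order interactions (Ben-Michael et al., 2024). We know of no earlier minimax rates indexed by the order of the tables.

Several tools are borrowed. Our weights minimize a worst-case imbalance, following Athey et al. (2018) and Hirshberg and Wager (2020). The lower bounds hide a sparse confounder, as in Cai and Guo (2017). They also use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011).

Section 2 describes the model. Section 3 gives the main theorem and the procedures, Section 4 gives the lower bounds, and Section 5 lists what remains open. The appendices contain all proofs.

**Notations and terminology** Let $\Lambda(t)=e^t/(1+e^t)$. We write $\|\cdot\|$ for the Euclidean norm and $\|f\|_P=(\mathrm E f^2)^{1/2}$. The sub-Gaussian norm of a vector is $\|z\|_{\psi_2}=\sup_{\|\delta\|=1}\sup_{j\ge1}j^{-1/2}(\mathrm E|z'\delta|^j)^{1/j}$. Put
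$$r_n=\sqrt{s\log p/n},\qquad \varrho(B)=\exp\{\operatorname{arsinh}(\pi/B)\}.$$
The positive constants $c,C$ may change between lines and do not depend on $n$, $k$ or the population. All $O_p$ statements are uniform over the model. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

## 2 Model

A population unit is $(y,d,x)\sim P$, with $y,d\in\{0,1\}$ and $x\in\{-1,1\}^p$. Write $z=(1,d,x')'$ and $z_{(j)}=(1,j,x')'$. The model and the AME of $d$ are
$$P[y=1\mid z]=\Lambda(z'\theta_0),\qquad \tau=\mathrm E[\Lambda(z_{(1)}'\theta_0)-\Lambda(z_{(0)}'\theta_0)].\tag{2.1}$$
The coefficient of $d$ is denoted by $\beta_0$.

**Assumption 1** (Population)**.** *Let $s=\lfloor n^a\rfloor$ and $p=\lfloor n^b\rfloor$, with $1/2<a<1$ and $b>2a$. For constants $B,C_0>0$:*

*(a) $\theta_0$ has at most $s$ nonzero entries, and $|z'\theta_0|\le B$ a.s.;*

*(b) $\|z\|_{\psi_2}\le C_0$ and $\lambda_{\min}(\mathrm E[zz'])\ge1/C_0$;*

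*(c) $1/C_0\le P[d=1\mid x]\le1-1/C_0$ a.s.*

Call this class $\mathcal P_n$. Throughout, $C_0$ exceeds a constant that depends only on $B$. No model is imposed on $P[d=1\mid x]$. By (a) and (c), both potential indices $z_{(j)}'\theta_0$ lie in $[-B,B]$ a.s. The unknown bounded function
$$\gamma_0(z)=\frac d{P[d=1\mid x]}-\frac{1-d}{P[d=0\mid x]}$$
satisfies, for every $f$,
$$\mathrm E[\gamma_0(z)f(z)]=\mathrm E[f(z_{(1)})-f(z_{(0)})].\tag{2.2}$$

**Assumption 2** (Standard stratified sampling)**.** *The population is divided into strata with known shares. The strata may depend on $y$. All draws are independent, and $n_j\ge3$ of them come from stratum $j$, with $\sum_jn_j=n$. The share of stratum $j$ is at most $C_0n_j/n$.*

This is the scheme of Wooldridge (2001). One stratum gives simple random sampling.

Split the sample in each stratum into three nearly equal folds. Let $\mathbb E_1,\mathbb E_2,\mathbb E_3$ be the share-weighted averages of the stratum means in these folds. Each has the form $n^{-1}\sum_iw_if_i$ with $w_i\le5C_0$, so
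$$\mathrm E[\mathbb E_jf]=\mathrm Ef,\qquad \operatorname{Var}(\mathbb E_jf)\le5C_0\|f\|_P^2/n.\tag{2.3}$$

The *tables of order $k$* are the population distributions of $(d,x_A)$ for all index sets with $|A|\le k$. Let $\mathcal Q_k$ consist of the functions $q_0(x)+dq_1(x)$, where $q_0,q_1$ are polynomials of degree at most $k$. Knowing the tables is equivalent to knowing $\mathrm E[q]$ for all $q\in\mathcal Q_k$.

An estimator may be any function of the sample and the tables. Under simple random sampling, define the minimax error
$$R_n(k)=\inf\Big\{r:\ \sup_{P\in\mathcal P_n}P[|\hat\tau-\tau|>r]\le1/4\ \text{ for some }\hat\tau\Big\}.$$
It is nonincreasing in $k$.

**Example 1** (Linear probability model)**.** If instead $\mathrm E[y\mid z]=z'\theta_0$, then tables of order two give $\Sigma=\mathrm E[zz']$. The $d$-coordinate of $\Sigma^{-1}\mathbb E_1[zy]$ is unbiased for the marginal effect and has variance $O(1/n)$, whatever the sparsity.

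## 3 Inference with census tables

**Theorem 3.1** (Minimax error of the AME)**.** *Let Assumption 1 hold.*

*(a) For every fixed $k$, $R_n(k)\asymp s\log p/n$, with constants depending on $k$.*

*(b) Suppose $k\ge\log n/\log\log n$ and $k/\log n\to\kappa\in[0,\infty)$. Put*
$$e(\kappa)=\tfrac32(1-a)+\kappa\operatorname{arsinh}(\pi/B).$$
*Then $R_n(k)=n^{-\min\{1/2,e(\kappa)\}+o(1)}$. If $e(\kappa)>1/2$, then $R_n(k)\asymp n^{-1/2}$.*

Solving $e(\kappa)=1/2$ gives (1.1). Appendix A.6 assembles the theorem from the propositions below.

### 3.1 Debiased Lasso estimation

Run the weighted logit Lasso on the first fold and retain its $s$ largest coordinates in absolute value. Call the result $\hat\theta$, with $d$-coordinate $\hat\beta$. By Lemma B.1, $\|\hat\theta-\theta_0\|\le C_1r_n$ with probability approaching one. On that event, $\theta_0-\hat\theta$ lies in
$$\Delta=\{\delta:\ \delta\text{ has at most }2s\text{ nonzero entries},\ \|\delta\|\le C_1r_n\}.$$
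Write $t=z'\hat\theta$, $t_j=z_{(j)}'\hat\theta$, $h=z'\delta$ and $h_j=z_{(j)}'\delta$. Let $\delta_\beta$ be the $d$-coordinate of $\delta$, and put $f_\delta=\Lambda(t+h)-\Lambda(t)$. Fix $B'>B$ and set
$$J=\lceil2/(1-a)\rceil,\qquad m=\lfloor k/2\rfloor,\qquad\Omega=\{|t_0|\le B',\,|t_1|\le B'\}.$$
We seek weights that reproduce $\mathrm E[\gamma_0f_\delta]$ uniformly on $\Delta$. The construction has three parts.

**Removing the first-order nuisance term.** Let
$$\gamma_1=\frac{\Lambda'(t_1)-\Lambda'(t_0)}{\Lambda'(t)},\qquad L(\delta)=\mathrm E[(\gamma_0-\gamma_1)f_\delta].$$
Substituting $h_j=h+(j-d)\delta_\beta$ defines functions $G_{il}$ through
$$\sum_{l=1}^J\frac{\Lambda^{(l)}(t_1)h_1^l-\Lambda^{(l)}(t_0)h_0^l-\gamma_1\Lambda^{(l)}(t)h^l}{l!}=\sum_{1\le i+l\le J}\delta_\beta^ih^lG_{il}(d,t_0).\tag{3.1}$$
By (2.2), the expectation of (3.1) is the Taylor expansion of $L(\delta)$. The choice of $\gamma_1$ makes $G_{01}=0$, so the linear part of $L$ involves only the scalar $\delta_\beta$.

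**Estimating the rest.** Let $\tilde G_{il}(d,\cdot)$ be the Chebyshev expansion of $G_{il}(d,\cdot)$ on $[-B',B']$, truncated at degree $k-J$. Let $\bar h$ be $h$ clipped to $\pm r_n\log n$. Set
$$\hat L(\delta)=\sum_{1\le i+l\le J}\delta_\beta^i\Big\{\mathrm E[h^l\tilde G_{il}]+\mathbb E_2[\bar h^l(G_{il}-\tilde G_{il})1_\Omega]\Big\}.\tag{3.2}$$
The tables supply the first expectation. The sample is used only for the approximation residual.

**Clearing the poles.** Put $D(t)=\cosh^{J+1}(t/2)$. Since $\Lambda^{(l)}$ is a polynomial of degree $l+1$ in $\tanh(t/2)$, the function $D\Lambda^{(l)}$ is a finite linear combination of exponentials for $l\le J$. Let $A_l$ be its Taylor polynomial of degree $m-J$ at zero, and put
$$F_\delta=\sum_{l=1}^JA_l(t)h^l/l!\ \in\mathcal Q_m.$$
Choose $\hat q\in\mathcal Q_m$ to minimize
$$\Psi(q)=\sup_{\delta\in\Delta}\big|\mathrm E[qF_\delta]-\hat L(\delta)\big|+n^{-1/2}\|q\|_P.\tag{3.3}$$
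All population moments in (3.3) are known because $2m\le k$. The estimator is
$$\hat\tau=\mathbb E_3\big[\Lambda(t_1)-\Lambda(t_0)+\{\gamma_1+D(t)1_\Omega\,\hat q\}\{y-\Lambda(t)\}\big].\tag{3.4}$$

**Proposition 3.2** (Error of the debiased estimator)**.** *Let Assumptions 1 and 2 hold, and let $\log n/\log\log n\le k\le\log^2n$. For every fixed $\rho\in(1,\varrho(B'))$,*
$$\hat\tau-\tau=O_p\big(n^{-1/2}+r_n^3\rho^{-k}\log n\big).$$

Appendix A.1 contains the proof. Because the bound is uniform, a suitable multiple of it is the half-length of a confidence interval with any prescribed uniform asymptotic coverage. When $e(\kappa)>1/2$ and $B'$ is close enough to $B$, that interval has length $O(n^{-1/2})$. The construction uses $s$ and the constants in the assumptions.

### 3.2 Testing a zero effect

Imposing the null hypothesis, as a $C(\alpha)$ test does, makes (3.2) unnecessary. Let $q^\circ$ be the $L^2(P)$ projection of $\gamma_0$ on $\mathcal Q_m$. By (2.2), it solves a linear system determined by the tables. Put
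$$W=\mathbb E_3\big[D(t_0)1(|t_0|\le B')\,q^\circ\,\{y-\Lambda(t_0)\}\big].$$
Reject $\tau=0$ if $|\hat\beta|>C_1r_n$ or $|W|>C_2n^{-1/2}$.

**Proposition 3.3** (Root-$n$ test)**.** *Let the conditions of Proposition 3.2 hold, and fix $\zeta\in(0,1)$. There are constants $C_2,C_3$ such that the test has asymptotic size at most $\zeta$, uniformly over $\tau=0$, and asymptotic power at least $1-\zeta$, uniformly over $|\tau|\ge C_3n^{-1/2}$.*

This is proved in Appendix A.2. It holds for every $a<1$ without reference to the threshold (1.1).

## 4 Limits of census tables

The following bounds hold under Assumption 1 and simple random sampling, for large $n$. They cover every use of the tables, including raking and calibration.

**Proposition 4.1** (Low orders)**.** *If $k\ge2$ and $k^2\log k\le c\log n$, then*
$$R_n(k)\ge e^{-Ck^2\log k}\,\frac{s\log p}n.$$
*For any test of $\tau=0$ against $\tau\ge e^{-Ck^2\log k}s\log p/n$, the sum of the two maximal error probabilities is at least $1-o(1)$.*

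The proof, in Appendix A.3, uses many small coefficients that cannot be located. Their combined effect bends the regression curve by a multiple of $\Lambda''/\Lambda'$. One visible index absorbs almost all of this bend. The remainder is absorbed by confounding that is orthogonal to the tables. Such confounding exists because $\Lambda''/\Lambda'$ is not an algebraic function.

**Proposition 4.2** (Logarithmic orders)**.** *If $k=O(\log n)$, then $R_n(k)\ge cn^{-1/2}$ and*
$$R_n(k)\ge r_n^3\,\varrho(B)^{-k}\,n^{-o(1)}.$$

Appendix A.4 perturbs both the mean and the variance of a hidden index among units with $d=0$. The two perturbations cancel in the observed outcome but not in the counterfactual outcome.

**Proposition 4.3** (The coefficient)**.** *If $k\le\log^2n$, the minimax error for $\beta_0$, defined in the same way as $R_n(k)$, is at least $c\,s\log p/n$.*

The proof is in Appendix A.5. It combines a hidden sparse index with the attenuation of logit coefficients under omitted independent regressors (Gail et al., 1984).

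## 5 Conclusion

Under Assumption 1, tables of fixed order do not improve the minimax rate for a logit AME. Tables of logarithmic order can restore the root-$n$ rate, and Theorem 3.1 gives the exact exponent on that scale.

For $1/2<a<2/3$, we have only bracketed the smallest order that permits root-$n$ estimation. Proposition 4.1 shows that $c\sqrt{\log n/\log\log n}$ is insufficient, and Proposition 3.2 shows that $\log n/\log\log n$ is sufficient. We do not decide whether the root-$n$ rate is attained at $e(\kappa)=1/2$. Asymptotic normality, efficient computation and noisy tables are also left open.

## A Proofs

Let $\mathcal E_\rho$ be the closed ellipse in $\mathbb C$ with foci $\pm1$ and semi-minor axis $\sinh(\log\rho)$. We use four classical facts. The first three are due to Bernstein and Markov (see DeVore and Lorentz, 1993), and the last to Minsky and Papert (1969).

- **(F1)** If $f$ is analytic and bounded by $M$ on $\mathcal E_\rho$, its Chebyshev truncation of degree $K$ has error at most $2M\rho^{-K}/(\rho-1)$ on $[-1,1]$.
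- **(F2)** A polynomial of degree $K$ bounded by one on $[-1,1]$ is bounded by $\rho^K$ on $\mathcal E_\rho$.
- **(F3)** The derivative of such a polynomial is bounded by $K^2$ on $[-1,1]$.
- **(F4)** For independent uniform signs $x_j$ and a polynomial $q$ of degree at most $K$, $\mathrm E[q(x)\mid\sum_jx_j]$ is a polynomial of degree at most $K$ in $\sum_jx_j$.

We also use symmetrization and contraction (Ledoux and Talagrand, 1991) in the following form. Suppose $\varphi(y,z,\cdot)$ is $M$-Lipschitz and vanishes at zero. Since the weights and the entries of $z$ are bounded,
$$\mathrm E\sup_{\|\delta\|_1\le R}\big|(\mathbb E_j-\mathrm E)\varphi(y,z,z'\delta)\big|\le CMR\sqrt{\log p/n}.\tag{A.1}$$

### A.1 Proposition 3.2

Condition on the first fold and on $\|\hat\theta-\theta_0\|\le C_1r_n$. Uniformly over $\Delta$, the variables $h,h_0,h_1$ have sub-Gaussian norm $O(r_n)$. The choice of $J$ gives $r_n^{J+1}=o(1/n)$. Both true potential indices lie in $[-B,B]$, so
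$$P[\Omega^c]\le Ce^{-c/r_n^2}\le Ce^{-n^c}.\tag{A.2}$$
Since $\log\Lambda'$ is 1-Lipschitz, $|\gamma_1|\le2e^{|\hat\beta|}\le C$.

**Step 1: The functions $Df_\delta$ are nearly polynomial.** We claim that
$$\sup_{\delta\in\Delta}\big\{\|F_\delta-Df_\delta\|_P+\|F_\delta-D1_\Omega f_\delta\|_P\big\}=o(n^{-1/2}).\tag{A.3}$$
The functions $D$, $D\Lambda^{(l)}$ and $A_l$ are bounded in absolute value by $Ce^{C|t|}$, whose moments are bounded. By Hölder's inequality and (A.2), all contributions from $\Omega^c$ are negligible.

Replacing $f_\delta$ by its Taylor expansion of order $J$ in $h$ costs $O(r_n^{J+1})$. On $\Omega$,
$$|D\Lambda^{(l)}-A_l|\le C^m/(m-J)!\le n^{-1/2+o(1)},$$
because $m\ge\log n/(2\log\log n)-1$. Multiplying by $\|h^l\|_P=O(r_n)$ proves (A.3). The same argument works if $C_1$ is replaced by $2C_1$.

**Step 2: Accuracy of $\hat L$.** By (2.2) and (3.1), uniformly on $\Delta$,
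$$L(\delta)=\sum_{i,l}\delta_\beta^i\,\mathrm E[h^lG_{il}]+O(1/n).$$
Both $\Lambda^{(l)}$ and $\Lambda^{(l)}/\Lambda'$ are polynomials in $\Lambda$. Hence $G_{il}(d,t_0)$ is, for each $d$, a fixed polynomial in $\Lambda(t_0)$ and $\Lambda(t_0+\hat\beta)$. It is analytic and uniformly bounded on every strip $|\operatorname{Im}t_0|\le\pi'<\pi$. By (F1),
$$|G_{il}-\tilde G_{il}|\le C\rho^{-k}\quad\text{on }\Omega.$$

Everywhere on the support, $|t_0|\le n$, so (F2) gives $|\tilde G_{il}|\le(Cn)^k$. As $k\le\log^2n$, (A.2) makes the contribution from $\Omega^c$ negligible. Replacing $h$ by $\bar h$ in the expected residual also has a negligible effect, since $P[h\ne\bar h]\le Ce^{-c\log^2n}$.

It remains to bound the terms
$$\delta_\beta^i(\mathbb E_2-\mathrm E)[\bar h^l(G_{il}-\tilde G_{il})1_\Omega].$$
For $l=0$, their supremum over $\Delta$ is $O_p(r_nn^{-1/2})$ by (2.3). For $l\ge1$, apply (A.1) with $R=C\sqrt s\,r_n$ and $M=C(r_n\log n)^{l-1}\rho^{-k}$. The supremum is then $O_p(r_n^{i+l+1}\rho^{-k}\log^{l-1}n)$. The term $(i,l)=(0,1)$ is absent, so
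$$\xi_n\equiv\sup_\Delta|\hat L-L|=O_p(n^{-1/2}+r_n^3\rho^{-k}\log n).\tag{A.4}$$

**Step 3: Size of the criterion.** Let $q^*$ be the projection of $(\gamma_0-\gamma_1)/D$ on $\mathcal Q_m$. Since $D\ge1$, we have $\|q^*\|_P\le C$. By (A.3),
$$\mathrm E[q^*F_\delta]=\mathrm E[(\gamma_0-\gamma_1)F_\delta/D]=L(\delta)+o(n^{-1/2}).$$
Therefore $\Psi(\hat q)\le\Psi(q^*)\le\xi_n+Cn^{-1/2}$.

**Step 4: Bias and variance.** Condition also on the second fold, and take $\delta=\theta_0-\hat\theta\in\Delta$. By (2.2) and (2.3), the bias of $\hat\tau$ is
$$\mathrm E[\hat qD1_\Omega f_\delta]-L(\delta).$$
By (A.3) and the Cauchy–Schwarz inequality, its absolute value is at most $\Psi(\hat q)+\xi_n$ for large $n$. The standard deviation is at most
$$Cn^{-1/2}(1+\|\hat q\|_P)\le C\{n^{-1/2}+\Psi(\hat q)\}.$$
Step 3, (A.4) and Chebyshev's inequality finish the proof. □

### A.2 Proposition 3.3

Work on the event $\|\hat\theta-\theta_0\|\le C_1r_n$. Since $\tau=0$ is equivalent to $\beta_0=0$, the first rejection condition cannot occur under the null. It therefore suffices to study $W$ when $|\hat\beta|\le C_1r_n$.

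Setting $\hat\beta$ to zero gives a sparse vector within $2C_1r_n$ of $\theta_0$, whose index is $t_0$. Apply (A.3) at this vector, with $\delta$ equal to $\theta_0$ minus the vector. Using $\mathrm E[q^\circ F_\delta]=\mathrm E[\gamma_0F_\delta]$ and (2.2), we find that the conditional mean of $W$ is
$$\mathrm E\big[D(t_0)\{\Lambda(z_{(1)}'\theta_0)-\Lambda(z_{(0)}'\theta_0)\}\big]+o(n^{-1/2}).$$
The leading term vanishes under the null. In general its absolute value is at least $|\tau|$, because $D\ge1$ and the difference in braces has constant sign. Since $\|q^\circ\|_P\le C_0$, the conditional variance is $O(1/n)$. Chebyshev's inequality gives both claims, with $C_2$ large and $C_3=2C_2$. □

### A.3 Proposition 4.1

**Step 1: A family of populations.** This family is used for all three lower bounds. Put $s_0=2\lfloor s/8\rfloor$. Divide $x$ into two blocks of size $s_0$ and a remaining *pool*. Let $v=(v_1,v_2)$ be the two block sums divided by $\sqrt{s_0}$, and let
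$$\mathbb G=\{2i/\sqrt{s_0}:i\in\mathbb Z\}\cap[-1,1].$$
For a subset $S$ of the pool of size $s_0$, put $u=s_0^{-1/2}\sum_{j\in S}x_j$. Lemma B.2 supplies a density $\ell(u)$ that is supported on $|u|\le\log^2n$ and preserves all uniform moments of degree at most $\log^2n$.

A *configuration* consists of laws $\mu_0,\mu_1$ on $\mathbb G^2$, an affine function $t(d,v)$, a number $\varepsilon\ge0$, and functions $\phi_1,\phi_2$ of $(d,v)$. For each $S$ it defines a population $P_S$ as follows.

- Draw $d\sim\text{Bernoulli}(1/2)$ and $v\sim\mu_d$.
- Draw the two blocks independently and uniformly given their sums.
- Draw the pool with density $\ell(u)\{1+\phi_1u+\phi_2(u^2-1)\}$ relative to the uniform law.
- Draw $y\sim\text{Bernoulli}(\Lambda(t(d,v)+\varepsilon u))$.

The configuration is *admissible* if the following hold.

(i) $\mu_0/6\le\mu_1\le6\mu_0$. Under each law, the covariance matrix of $v$ has eigenvalues bounded below by a positive constant depending only on $B$.

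(ii) On the support, $|t(d,v)|+\varepsilon\log^2n\le B$ and $\varepsilon,|\phi_1|,|\phi_2|\le c_*r_n$, where $c_*$ is the constant in Lemma B.3.

(iii) $\sum_v\mu_d(v)\phi_i(d,v)F(v)=0$ for both $d$, both $i$, and all polynomials $F$ of degree at most $k$.

With expectations over $u$ taken under $\ell$, define
$$M_0(t)=\mathrm E\Lambda(t+\varepsilon u),\quad M_1(t)=\mathrm E[u\Lambda(t+\varepsilon u)],\quad M_2(t)=\mathrm E[(u^2-1)\Lambda(t+\varepsilon u)].$$
Put $M_{d,v}=M_0+\phi_1(d,v)M_1+\phi_2(d,v)M_2$. Then
$$\bar y(d,v)\equiv P_S[y=1\mid d,v]=M_{d,v}(t(d,v)),\qquad\tau=\mathrm E\big[M_{d,v}(t(1,v))-M_{d,v}(t(0,v))\big].\tag{A.5}$$
Neither quantity depends on $S$.

Call two admissible configurations *matched* if they share $\mu_0,\mu_1$ and their functions $\bar y$ differ by $O(1/n)$ uniformly. By Lemma B.3, matched configurations have identical tables. Their samples, mixed over $S$, are at total variation distance $o(1)$. Hence the minimax error is at least half the difference between their AMEs.

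**Step 2: A sign that polynomials cannot predict.** Put $\chi(v_1)=\frac12\tanh(Bv_1/4)$ and $\eta=e^{-C_4k^2\log k}$, with $C_4$ chosen below. If the constant $c$ in the proposition is small enough, then $r_n^2+s_0^{-1/2}=o(\eta)$.

Let $V$ be uniform on $[-1,1]$ and let $\sigma$ be an independent uniform sign. Obtain $v_1$ by rounding $V$ to $\mathbb G$, and $v_2$ by rounding $\chi(v_1)+\sigma\eta$ to $\mathbb G$. Call the law of $v$ obtained in this way $\bar\mu$. For large $n$, $\sigma$ is a function of $v$.

For a polynomial $F$ of degree at most $k$, let $|F|_*$ be its largest absolute coefficient. On $[-1,1]^2$, its maximum and its Lipschitz constant are at most $C^k|F|_*$. Lemma B.4 therefore gives, with $\Gamma=e^{-Ck^2\log k}$,
$$\|F\|_{L^2(\bar\mu)}\ge(\Gamma-C^k\eta)|F|_*,\qquad|\mathrm E_{\bar\mu}[\sigma F]|\le C^k\eta|F|_*.$$
Take $F$ to be the $L^2(\bar\mu)$ projection of $\sigma$ on these polynomials, so that $\mathrm E_{\bar\mu}F^2=\mathrm E_{\bar\mu}[\sigma F]$. For $C_4$ large, the two inequalities imply $|F|_*\le4C^k\eta/\Gamma^2$ and hence $\max|F|\le1/10$. Thus $\psi=\sigma-F$ is orthogonal to all polynomials of degree at most $k$, and $|\psi-\sigma|\le1/10$.

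**Step 3: Two matched configurations.** The first has index $t=Bv_1/2$, no hidden coefficient, and $\phi_1=\phi_2=0$. Its AME is zero.

The second has $\varepsilon=c_*r_n$, $\phi_2=0$, and
$$t^+=t+\varepsilon^2(v_2+\eta d/4),\qquad\phi_1=\frac{\Lambda(t)-M_0(t^+)}{M_1(t^+)},$$
where $t^+$ is its affine index. By (A.5), both configurations have $\bar y=\Lambda(t)$ exactly.

Since $\Lambda''/\Lambda'=-\tanh(t/2)$, Taylor's theorem gives
$$M_0(t^+)=\Lambda(t)+\varepsilon^2\Lambda'(t)\{v_2+\eta d/4-\chi(v_1)\}+O(\varepsilon^4),\qquad M_1(t^+)=\varepsilon\Lambda'(t)+O(\varepsilon^3).$$
On the support of $\bar\mu$, it follows that
$$\phi_1=-\varepsilon\eta\{\sigma+d/4+o(1)\}.$$

In both configurations, choose
$$\mu_d(v)\propto\bar\mu(v)\,\frac{-\varepsilon\eta\,\psi(v)}{\phi_1(d,v)}.$$
The fraction lies in $[2/3,3/2]$ for large $n$, so $4/9\le\mu_d/\bar\mu\le9/4$. Because $\chi$ is not affine, $(V,\chi(V))$ has a nonsingular covariance matrix. These facts give (i). Condition (ii) holds for large $n$. Condition (iii) holds because $\mu_d\phi_1$ is proportional to $\bar\mu\psi$.

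The configurations are therefore matched. The second has $\beta_0=\varepsilon^2\eta/4$, so its AME is at least $\Lambda'(B)\varepsilon^2\eta/4$. This proves both claims. □

### A.4 Proposition 4.2

For the first bound, fix $S$, let $\mu_0=\mu_1$ be uniform on $\mathbb G^2$, and take $\varepsilon=\phi_1=\phi_2=0$. Compare $t=0$ with $t=cd/\sqrt n$. The tables coincide, the AMEs differ by order $n^{-1/2}$, and the Kullback–Leibler divergence between the samples is $O(c^2)$. For small $c$, Pinsker's inequality gives the bound.

For the second bound, fix $B_1\in(0,B)$. Put $\beta=(B-B_1)/2$, $\rho=\varrho(B_1)$ and $\varepsilon=c_*r_n$. Both configurations will use this $\varepsilon$ and the index
$$t(d,v)=B_1v_1-\beta+\beta d.$$
Write $t=t(0,v)$. Since $k=O(\log n)$, we can fix an integer $J\ge2$ such that $\varepsilon^{J+1}\le n^{-1}\varepsilon^3\rho^{-k}$ for large $n$. Let $D(t)=\cosh^{J+1}(t/2)$.

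**Step 1: Expansions.** Under $\ell$, the first four moments of $u$ are $0$, $1$, $0$ and $3-2/s_0$. Hence, for $i=1,2$,
$$M_i=\varepsilon^i\tilde M_i+O(\varepsilon^{J+1}),\qquad\tilde M_i=\Lambda^{(i)}+\sum_{l=1}^Jc_{il}\Lambda^{(l)},\qquad c_{il}=O(\varepsilon).$$
Put $m_n=\lceil\log n/\sqrt{\log\log n}\rceil$. Then $m_n=o(\log n)$ and $C^{m_n}/m_n!$ is negligible. Let $U_i$ be the Taylor polynomial of $D\tilde M_i$ of degree $m_n$. Its error on $[-B,B]$ is negligible.

**Step 2: A signed measure.** Define
$$G(v_1)=D(t)\{\Lambda'(t)\Lambda''(t+\beta)-\Lambda''(t)\Lambda'(t+\beta)\}.$$
The product $G(v_1)\cosh^3(B_1v_1/2)$ is a finite linear combination of exponentials. At $v_*=i\pi/B_1\in\mathcal E_\rho$, this product equals
$$-\tfrac i{16}\cosh^{J-1}\{(i\pi-\beta)/2\}\ne0.$$
Put $K=k+m_n$. Lemma B.5 gives a signed measure $\nu$ on $\mathbb G$ of total variation one. It annihilates polynomials of degree at most $K$ and satisfies
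$$\int G\,d\nu\ge\rho^{-k}n^{-o(1)}.\tag{A.6}$$

**Step 3: Two matched configurations.** Regard $\nu$ as a measure on $\mathbb G\times\{0\}$. Let $\mu_0=\mu_1=\mu$ be the equal mixture of $|\nu|$ and the uniform law on $\mathbb G^2$. This gives (i).

The first configuration has $\phi_1=\phi_2=0$. The second has $\phi_1=\phi_2=0$ when $d=1$, and
$$\phi_1(0,v)=-c\varepsilon^2U_2(t)\frac{\nu(v)}{\mu(v)},\qquad\phi_2(0,v)=c\varepsilon U_1(t)\frac{\nu(v)}{\mu(v)}.$$
As $|\nu|/\mu\le2$, condition (ii) holds for small $c$. Condition (iii) holds because $U_i$ has degree at most $m_n$.

For $t'\in\{t,t+\beta\}$, the perturbation changes $M_{0,v}(t')$ by
$$c\varepsilon^3\frac{\nu(v)}{\mu(v)}D(t)\{\tilde M_1(t)\tilde M_2(t')-\tilde M_2(t)\tilde M_1(t')\}+O(\varepsilon^{J+1}).\tag{A.7}$$
The leading term vanishes at $t'=t$. Thus the configurations are matched.

**Step 4: Separation of the AMEs.** Let $G_n(v_1)$ be $D(t)$ times the expression in braces in (A.7), evaluated at $t'=t+\beta$. By (A.5), the AMEs differ by
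$$\tfrac12c\varepsilon^3\int G_n\,d\nu+O(\varepsilon^{J+1}).$$
The difference $G_n-G$ is a linear combination, with coefficients $O(\varepsilon)$, of finitely many fixed functions analytic on $|\operatorname{Im}v_1|<\pi/B_1$. Applying (F1) with every parameter below $\rho$ gives
$$\Big|\int(G_n-G)\,d\nu\Big|\le\varepsilon\rho^{-k}n^{o(1)}.$$
Since $\varepsilon$ decays polynomially, this is of smaller order than (A.6). The AMEs therefore differ by at least $r_n^3\varrho(B_1)^{-k}n^{-o(1)}$. Letting $B_1\uparrow B$ and using $k=O(\log n)$ completes the proof. □

### A.5 Proposition 4.3

Take $\mu_0=\mu_1$ uniform on $\mathbb G^2$ and $\phi_1=\phi_2=0$. The first configuration has index $Bd/2$ and no hidden coefficient. The second has $\varepsilon=c_*r_n$ and affine index $\alpha+\beta d$, where
$$M_0(\alpha)=1/2,\qquad M_0(\alpha+\beta)=\Lambda(B/2).$$
The function $M_0$ is strictly increasing and equals $\Lambda+\frac12\varepsilon^2\Lambda''+O(\varepsilon^4)$. Therefore $\alpha=O(\varepsilon^4)$ and
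$$\beta=B/2+\tfrac12\varepsilon^2\tanh(B/4)+O(\varepsilon^4).$$
The configurations are admissible and matched, and their coefficients on $d$ differ by at least $cr_n^2$. □

### A.6 Theorem 3.1

Part (b) follows from Propositions 3.2 and 4.2 by taking $B'$ close to $B$ and $\rho$ close to $\varrho(B')$. The lower bound in (a) follows from Proposition 4.1 and monotonicity in $k$.

The upper bound in (a) needs no tables and follows the argument of Hirshberg and Wager (2020). On the second fold, choose weights $\gamma_i\in[-C_0,C_0]$ to minimize
$$\big\|\mathbb E_2[\Lambda'(t_1)z_{(1)}-\Lambda'(t_0)z_{(0)}-\gamma\Lambda'(t)z]\big\|_\infty.$$
The weights $\gamma_0(z_i)$ are feasible. By (2.2) and Hoeffding's inequality, the minimum is $O_p(\sqrt{\log p/n})$.

Estimate $\tau$ by $\mathbb E_2[\Lambda(t_1)-\Lambda(t_0)+\gamma\{y-\Lambda(t)\}]$. The weights do not use the outcomes of this fold. Under simple random sampling, $\mathbb E_2[\gamma\{y-\Lambda(z'\theta_0)\}]$ is therefore $O_p(n^{-1/2})$. A first-order expansion with $\delta=\theta_0-\hat\theta$ bounds the total error by
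$$O_p\big(n^{-1/2}+\|\delta\|_1\sqrt{\log p/n}+\|\delta\|^2\big)=O_p(r_n^2).\qquad\square$$

## B Supplementary lemmas

The first lemma adapts the usual convexity argument for the Lasso (Bühlmann and van de Geer, 2011). Let $g(y,t)=\log(1+e^t)-yt$.

**Lemma B.1** (Pilot estimator)**.** *Let Assumptions 1 and 2 hold. Minimize $\mathbb E_1[g(y,z'\theta)]+\lambda\|\theta\|_1$, where $\lambda$ is a sufficiently large constant multiple of $\sqrt{\log p/n}$. Retain the $s$ largest coordinates in absolute value. The result satisfies $\|\hat\theta-\theta_0\|\le C_1r_n$ with probability approaching one.*

*Proof.* For $\|\delta\|\le1$ and a sufficiently large constant $M$, Assumption 1(b) gives
$$\mathrm E[(z'\delta)^21(|z'\delta|\le M)]\ge c\|\delta\|^2.$$
Since $\Lambda'$ is bounded below on $[-B-M,B+M]$, the population excess loss at $\theta_0+\delta$ is at least $c_0\|\delta\|^2$ for some $c_0>0$.

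Put $r=4\lambda\sqrt s/c_0=o(1)$ and $R=4\sqrt s\,r$. By (A.1) and the bounded differences inequality, the sample and population excess losses differ by at most $\lambda R/4$ on $\|\delta\|_1\le R$, with probability approaching one. On $\{\|\delta\|\le r,\ \|\delta\|_1\le R\}$, the increase in the penalized objective is then at least
$$c_0\|\delta\|^2-\lambda R/4+\lambda(\|\delta\|_1-2\sqrt s\|\delta\|).$$
This is positive when $\|\delta\|=r$ and when $\|\delta\|_1=R$. By convexity, every minimizer is within distance $r$ of $\theta_0$. Passing to the nearest $s$-sparse vector at most doubles the error. □

**Lemma B.2** (Truncation preserving the tables)**.** *Let $u$ be the normalized sum of $s_0$ independent uniform signs, and let $T=\log^2n$. For large $n$, there is a function $\ell$ with $\ell=0$ on $|u|>T$ and $|\ell-1|\le1/n$ on $|u|\le T$. It satisfies $\mathrm E[\ell(u)q]=\mathrm E[q]$ for every polynomial $q$ in the signs of degree at most $K=\lceil T\rceil$.*

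*Proof.* Let $u_0,\ldots,u_K$ be $K+1$ support points nearest zero, and let $L_0,\ldots,L_K$ be their Lagrange polynomials. Set
$$\ell(u)=1(|u|\le T)+\sum_{i=0}^K1(u=u_i)\frac{\mathrm E[L_i(u)1(|u|>T)]}{P[u=u_i]}.$$
This preserves the expectations of polynomials in $u$ of degree at most $K$. By (F4), it preserves those of the stated polynomials in the signs.

On the support, $|L_i|\le s_0^K$. Also $P[u=u_i]\ge c/\sqrt{s_0}$ and $P[|u|>T]\le2e^{-T^2/2}$. Each correction is therefore at most $Cs_0^{K+1/2}e^{-T^2/2}$, which is negligible. □

**Lemma B.3** (Matched configurations)**.** *There is $c_*>0$, depending only on $a,b,B$, such that the following hold for $k\le\log^2n$ and large $n$.*

*(a) Every population $P_S$ of an admissible configuration belongs to $\mathcal P_n$.*

*(b) Its tables of order $k$ depend only on $\mu_0,\mu_1$.*

*(c) For two matched configurations, the mixtures of $P_S^{\otimes n}$ over uniformly chosen $S$ have total variation distance $o(1)$.*

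*Proof.* (a) The index has at most $3s_0+2\le s$ nonzero coefficients and is bounded by $B$. On $|u|\le\log^2n$, the density of the pool is $1+o(1)$ uniformly. Together with (i), this gives overlap.

For Assumption 1(b), first replace the pool by independent uniform signs. Given its sum, a block is negatively associated (Joag-Dev and Proschan, 1983), and its mean has norm at most one. Splitting a coefficient vector into positive and negative parts and applying Hoeffding's lemma shows that $z$ has bounded sub-Gaussian norm.

Given $d$, the covariance matrix of $x$ is bounded below in the two block-sum directions by (i). It is at least the identity in the orthogonal directions, and the cross-covariances vanish by symmetry. Since $d$ is Bernoulli$(1/2)$ and $\|\mathrm E[x\mid d]\|\le\sqrt2$, the matrix $\mathrm E[zz']$ is bounded below.

The actual density is at most two, and is at least one half outside an event of negligible probability. Fourth moments are bounded, so both properties carry over to $P_S$.

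(b) Write a monomial of degree at most $k$ as $q_1q_2$, with $q_1$ depending on the blocks and $q_2$ on the pool. By (F4), $\mathrm E[q_1\mid d,v]=F(v)$ is a polynomial of degree at most $k$. Condition (iii) removes the terms involving $\phi_1,\phi_2$, and Lemma B.2 removes $\ell$. Thus $\mathrm E[q_1q_2\mid d]$ equals $\sum_v\mu_d(v)F(v)$ times the uniform expectation of $q_2$.

(c) Let $\bar P$ have the same law of $y$, $d$ and the two blocks as $P_S$, but an independent uniform pool. Let $g_S=dP_S/d\bar P$. Given $(y,d,v)$, this is a symmetric function of the signs in $S$ with mean one.

The probabilities $\bar y$ are bounded away from zero and one, and
$$|\Lambda(t(d,v)+\varepsilon u)-\bar y(d,v)|\le C\varepsilon(1+|u|).$$
Condition (ii) and Lemma B.2 therefore give $\mathrm E_{\bar P}(g_S-1)^2\le Cc_*^2r_n^2$ for large $n$.

For a symmetric function of $s_0$ i.i.d. variables, the Hoeffding decomposition shows that its conditional mean given $j$ of them has at most a fraction $j/s_0$ of its variance. Hence
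$$\mathrm E_{\bar P}[g_Sg_{S'}]\le1+Cc_*^2r_n^2|S\cap S'|/s_0.$$
For independent uniform $S,S'$, the moment generating function of $|S\cap S'|$ is bounded by that of the corresponding binomial. The chi-square divergence of the mixture from $\bar P^{\otimes n}$ is thus at most
$$\mathrm E\,p^{Cc_*^2|S\cap S'|}-1\le\exp\{s_0^2p^{Cc_*^2}/(p-2s_0)\}-1.$$
Since $b>2a$, this tends to zero for small $c_*$.

Finally, the two reference laws $\bar P$ of matched configurations have Kullback–Leibler divergence $O(n^{-2})$. Their $n$-fold products therefore have total variation distance $o(1)$. □

The next lemma quantifies the transcendence of the logistic curve. Coman and Poletsky (2003) prove an estimate of the same order for the exponential curve over a complex disc.

**Lemma B.4.** *Let $V$ be uniform on $[-1,1]$ and let $\chi(v)=\frac12\tanh(Bv/4)$. For every polynomial $F$ in two variables of degree at most $k$, where $k\ge2$,*
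$$\{\mathrm E F(V,\chi(V))^2\}^{1/2}\ge e^{-Ck^2\log k}|F|_*.$$

*Proof.* Put $w=e^{Bv/2}$, so that $\chi(v)=(w-1)/\{2(w+1)\}$. Write
$$f(v)=(1+w)^kF(v,\chi(v))=\sum_{j=0}^kP_j(v)w^j,\qquad\deg P_j\le k.$$
Inverting the substitution gives
$$F(v,\chi)=2^{-k}\sum_jP_j(v)(1+2\chi)^j(1-2\chi)^{k-j}.$$
Hence $|F|_*\le C^k\max_j|P_j|_*$.

Let $N=(k+1)^2$ and $\lambda_j=e^{jB/(2N)}$. For $v\in[-1,0]$, consider the generating function
$$H(\zeta)=\sum_{l\ge0}f(v+l/N)\zeta^l=\frac{R(\zeta)}{\prod_{j=0}^k(1-\lambda_j\zeta)^{k+1}},\qquad\deg R<N.$$
Multiplying the series by the denominator shows that the coefficients of $R$ are at most $C^N\max_{l<N}|f(v+l/N)|$ in absolute value.

The part of $H$ arising from $P_jw^j$ has its only possible pole at $1/\lambda_j$ and vanishes at infinity. Its value at zero is therefore
$$P_j(v)w^j=-\operatorname{Res}_{\zeta=1/\lambda_j}H(\zeta)/\zeta.$$
The points $1/\lambda_j$ lie in $[e^{-B/2},1]$ and are at least $c/N$ apart. Integrating over a circle of radius $c/(3N)$ gives
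$$|P_j(v)|\le(CN)^N\max_{l<N}|f(v+l/N)|.$$
Squaring and integrating over $v\in[-1,0]$ yields
$$\|P_j\|_{L^2[-1,0]}\le(CN)^N\|f\|_{L^2[-1,1]},$$
after enlarging $C$. The Legendre expansion gives $|P_j|_*\le C^k\|P_j\|_{L^2[-1,0]}$. Finally, $|f|\le C^k|F(v,\chi(v))|$ on $[-1,1]$. □

**Lemma B.5.** *Let $G=F/H$, where $F$ and $H$ are fixed finite real linear combinations of real exponentials and $H$ has no zero on $[-1,1]$. Suppose $H(v_*)=0\ne F(v_*)$ for some $v_*\in\mathcal E_\rho$. If $K=O(\log n)$, there is a signed measure $\nu$ on $\mathbb G$ of total variation one that annihilates polynomials of degree at most $K$ and satisfies*
$$\int G\,d\nu\ge\rho^{-K}n^{-o(1)}.$$

*Proof.* By finite-dimensional duality, the largest attainable integral equals
$$\mathcal D=\min_{\deg Q\le K}\max_{\mathbb G}|G-Q|.$$
Let $Q$ attain the minimum. The mesh of $\mathbb G$ is $o(\log^{-2}n)$. By (F3), every polynomial of degree $O(\log n)$ has maximum on $[-1,1]$ at most twice its maximum on $\mathbb G$. Thus $Q$ is bounded on $[-1,1]$, and (F2) gives $|Q(v_*)|\le C\rho^K=n^{O(1)}$.

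Let $\tilde F,\tilde H$ be the Taylor polynomials of $F,H$ of degree $m_n=\lceil\log n/\sqrt{\log\log n}\rceil$. Their errors on any fixed disc are negligible. The polynomial $\tilde F-\tilde HQ$ is therefore bounded on $[-1,1]$ by $C\mathcal D$ plus a negligible term. At $v_*$ it equals $F(v_*)+o(1)$. Applying (F2) once more gives
$$|F(v_*)|-o(1)\le C\rho^{K+m_n}\mathcal D.$$
Since $m_n=o(\log n)$, the claim follows. □
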